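# Instance-Optimal Quantile Summaries for All Sliding Windows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For a sequence of $t$ elements, let $\mathrm{OPT}_t(\epsilon)$ be the fewest elements, chosen offline, that contain an $\epsilon$-approximate answer to every quantile query on every suffix of the sequence.

We give a one-pass, comparison-based, randomized algorithm that answers all such queries and never errs. On every input fixed in advance, and at every time $t$, it stores $O(\mathrm{OPT}_t(\epsilon/C))$ elements in expectation, where $C$ is an absolute constant. On randomly ordered input this is $O(1/\epsilon)$.

Two lower bounds in the comparison model determine the role of randomness. For $\epsilon\le1/4$, the space of a deterministic algorithm cannot be bounded by any function of $\epsilon$ and $\mathrm{OPT}_t(\epsilon/C)$. In the worst case, however, an algorithm that never errs gains nothing from randomness. For $\epsilon\le1/200$ and stream length $N$ a power of two, it needs $\Omega(\frac1\epsilon\log(\epsilon N))$ expected space, even if only the whole sequence is queried.

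## 1. INTRODUCTION

The worst-case cost of a deterministic comparison-based quantile summary is known. The algorithm of Greenwald and Khanna [7] stores $O(\frac1\epsilon\log(\epsilon N))$ elements, and no such algorithm does better [4]. This says little about any particular input. Greenwald and Khanna observed that their summary stopped growing on random data, and they asked which properties of a sequence make it cheap to summarize.

We answer this question for summaries that serve every sliding window. Every sequence has a smallest summary, which can be computed with the whole sequence in hand. We show that an online algorithm can match its size in expectation, up to constant factors in space and precision, without ever returning a wrong answer.

### 1.1 Quantile Estimation over Windows

The input is a sequence $y_1,y_2,\dots$ of distinct reals, where $y_t$ arrives at time $t$. The *window* of length $a\le t$ consists of the last $a$ elements. The *rank* of a value $x$ in a window is the number of window elements that are at most $x$. A value answers the query $(a,r)$, $1\le r\le a$, with *precision* $\epsilon$ if its rank in that window is within $\epsilon a$ of $r$. Queries with $a=t$ are *whole-stream* queries.

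A *comparison-based* algorithm may compare the new element and the stored elements with one another, and it then discards some of them for good. It has no other access to values, and its answers must be stored elements. A randomized algorithm is *zero-error* if its answers are correct for every input and every outcome of its coins. In all expected space bounds, the input is independent of the coins.

Let $\mathrm{OPT}_t(\epsilon)$ be the size of the smallest subset of $\{y_1,\dots,y_t\}$ that contains an answer of precision $\epsilon$ to every query at time $t$. Every algorithm that serves all windows stores at least this many elements, even if it was designed for this one input.

This quantity has a combinatorial description. Call an interval of values *$\eta$-heavy* at time $t$ if, for some $1\le a\le t$, it contains at least $\eta a$ of the last $a$ elements. Define

$$H_t(\eta)=\text{the maximum number of pairwise disjoint $\eta$-heavy intervals.}$$

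It is of order $1/\eta$ when the recent past looks alike at all time scales. It reaches order $\frac1\eta\log(\eta t)$ when each time scale occupies its own range of values. Proposition 1 shows that $H_t$ and $\mathrm{OPT}_t$ agree up to constant factors in size and precision.

### 1.2 Previous Work

Manku, Rajagopalan and Lindsay [14] gave a summary of size $O(\frac1\epsilon\log^2(\epsilon N))$, and Greenwald and Khanna [7] removed one logarithm. Simpler versions of the latter summary appear in [2, 8]. Improving on Hung and Ting [11], Cormode and Veselý [4] proved a matching deterministic lower bound. Their adversary inspects the summary, so their result does not bound the expected space of zero-error algorithms.

The logarithm can be avoided by allowing a probability of failure [12], or by computing on elements from a bounded integer universe [10]. Guha and McGregor [9] estimate quantiles of randomly ordered streams, with accuracy that relies on the random order.

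Quantiles over sliding windows were studied by Lin et al. [13] and by Arasu and Manku [1], who use $\frac1\epsilon\,\mathrm{polylog}(\frac1\epsilon,N)$ space. These are worst-case bounds. Instance optimality was introduced by Fagin, Lotem and Naor [6], and competitive analysis was applied to window maxima in [3]. We know of no earlier quantile summary that is compared with the offline optimum on each input.

We borrow several ideas. From [7] we take the minimum-rank counters and the principle that elapsed time pays for deletions. Dyadic decomposition of windows is used in [1], and geometrically growing time buckets in [5]. Our count of samples follows the outline of Meyerson's analysis of online facility location [15]. Both lower bounds place later elements in a gap among earlier ones, as in [4, 11].

### 1.3 Our Results

Our main result, Theorem 1, is a zero-error comparison-based algorithm for all windows that stores $O(\mathrm{OPT}_t(\epsilon/C))$ elements in expectation, for every input and every $t$. It does not need to know the length of the stream. Counting all auxiliary data adds only $O(\frac1\epsilon\log^3\frac2\epsilon)$ words to this bound, and this term disappears if only whole-stream queries are asked.

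On randomly ordered input the expected size is $O(1/\epsilon)$ at every time. It is $O(\kappa/\epsilon)$ if an adversary chooses, for each element, one of $\kappa$ unknown continuous distributions to draw it from (Corollary 1).

Randomness does not improve the worst case. For $\epsilon\le1/200$ and each integer $1\le K\le\log_2(\epsilon N)$ with $2^K$ dividing $N$, Theorem 2 gives an input distribution with $\mathbb E H_t(\eta)=O(K/\eta)$ on which every zero-error algorithm stores $\Omega(K/\epsilon)$ elements on average. This holds even for whole-stream queries. Taking $K$ largest extends the bound of [4] to expected space.

Randomness is nevertheless necessary for the main result. By Theorem 3, every deterministic algorithm with precision at most $1/4$ can be made to store arbitrarily many elements at a time when $\mathrm{OPT}_t(\eta)\le2^{O(1/\eta)}$.

Instance optimality here refers to the all-windows problem. For whole-stream queries alone, our bound is tight as a function of $H_t$ but not on each input. Sorted input, for example, is easy for those queries and has large $H_t$.

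## 2. THE NEW ALGORITHM

We first relate the benchmark to heavy intervals.

**Proposition 1.** *Let $0<\eta\le1$.*

*(a) Some set of at most $H_t(\eta)$ elements divides the line into open intervals, none of which is $\eta$-heavy.*

*(b) $\mathrm{OPT}_t(\eta)\le H_t(\eta)\le2\,\mathrm{OPT}_t(\eta/4)+1$.*

*(c) $\min(t,\lfloor1/\eta\rfloor)\le H_t(\eta)=O(\frac1\eta\log(2+\eta t))$.*

*Proof.* (a) Let $z_0=-\infty$. For as long as possible, let $z_{i+1}$ be the smallest element such that $(z_i,z_{i+1}]$ is heavy.

(b) Consider the window element of rank $r$. Either it belongs to the set in (a), or a finite endpoint of its open interval answers the query. This gives the first inequality.

For the second, group disjoint heavy intervals into consecutive pairs. Let $a$ be the longer of the two window lengths of a pair. The convex hull of the pair contains $m\ge\max(2,\eta a)$ elements of that window, say of ranks $i+1,\dots,i+m$. On the query $(a,i+\lfloor m/2\rfloor)$, any value outside the hull errs by at least $\lfloor m/2\rfloor>\eta a/4$. So each hull contains an element of the optimal summary.

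(c) Each of the last $\lfloor1/\eta\rfloor$ elements is a heavy singleton. Windows of length at most $1/\eta$ account for at most $1/\eta$ disjoint heavy intervals. Windows with length in any range $(a,2a]$ account for at most $2/\eta$. $\square$

From now on $0<\epsilon\le1$, $k$ is the power of two in $[140/\epsilon,280/\epsilon)$, and $\delta=32/k$.

### 2.1 The Summary Data Structure

The summary holds a sorted set of elements called *pivots*, together with the sentinels $\pm\infty$. Every element is a pivot when it arrives. The *gaps* of a set of pivots are the open intervals into which it divides the line.

For the analysis, each element $y$ has a *bracket* $[y^-,y^+]$, initially $[y,y]$. When an endpoint of a bracket is deleted, that endpoint moves outward to the next pivot. We say that $y$ *meets* an open interval if its bracket intersects it. Two facts are immediate.

**(F1)** While $p$ and $q$ remain pivots, whether a given element meets $(p,q)$ does not change.

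**(F2)** A pivot that arrived before $y$ is never in the interior of the bracket of $y$.

Each gap between consecutive pivots may also hold one *witness*, a former pivot lying in that gap. When a pivot is deleted, the merged gap keeps the most recent among that pivot and the two witnesses. When a gap is split, its witness stays on its own side.

Every bracket contains a stored element at least as recent as its owner. Indeed, if that stored element is dropped in a merge, the bracket afterwards contains the whole merged gap, including the new witness.

**Answering Quantile Queries:** For a pivot $z$ and a time $s$, let
$$c_s(z)=|\{i\le s:\ y_i^+\le z\}|.$$

**Proposition 2.** *Suppose that every gap is met by at most $E$ elements of the window $(\sigma,t]$, where $E$ is an integer.*

*(a) If $p$ is the largest pivot with $p\le x$, then $c_t(p)-c_\sigma(p)$ is within $E$ of the rank of $x$ in the window.*

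*(b) For every rank $r$, some stored element of the window has rank within $2E$ of $r$.*

*Proof.* (a) Every counted element is at most $x$. Every uncounted window element that is at most $x$ meets the gap to the right of $p$.

(b) If the window has at most $2E$ elements, any stored one will do, and one exists by the witness property. Otherwise take $2E+1$ window elements of consecutive ranks that include $r$. At most $E$ of their brackets extend above the largest of them, and at most $E$ extend below the smallest. So one bracket does neither. The stored element that it contains is in the window and has the required rank. $\square$

**Blocks:** A *block* is a time interval $B=(s,s+b]$, where $b\in\{k,2k,4k,\dots\}$ and $b$ divides $s$. Blocks form a binary hierarchy. Write $B^+=(s,s+2b]$.

At time $s+2b$ the block is *sealed*, which means that it selects a set $P_B$ of pivots. It is then *current* until its parent is sealed, which happens by time $s+4b$. At most two blocks of each size are current. Every element except the last $2k$ lies in exactly one current block.

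A block may need about $k$ pivots, which leads to the usual logarithmic bound. To do better, blocks of different sizes must share pivots. Each block therefore starts with a *fence* $F_B$ of older pivots, and it adds pivots only in fence gaps that receive many elements. Fences consist of random samples from crowded gaps of earlier blocks.

**Bursts:** Call $B$ a *sampling block* if $s>0$ and $b\ge2k$. All other blocks have empty fences. For a sampling block $B$ and a gap $G$ of $F_B$, we divide the elements of $B^+$ that lie in $G$ into *bursts*.

Suppose the latest burst began at time $\lambda$ and has $m$ elements so far. The next element in $G$ joins it if it arrives before time $\lambda+km$, and otherwise begins a new burst. The *reach* of the burst is
$$\ell=\min(km,\,2b).$$
The reach never decreases, and an element can join only before time $\lambda+\ell$.

**Samples and Fences:** A *ticket* is a pair $(y,B)$ with $B$ a sampling block and $y$ arriving in $B^+$. Each ticket is independently *selected* with probability $k/b\le1/2$, and it draws an independent uniform $U\in\{2+i/(2b):0\le i<2b\}$. A selected ticket is a *sample*. Its *deadline* is
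$$f=\lambda+U\ell,$$
where $\lambda$ and $\ell$ belong to its burst. The sample is *live* at time $t$ if $t\le f$.

Deadlines never decrease, and they are always less than $s+8b$. An expired sample never revives, because its burst can no longer grow. The fence $F_B$ of a sampling block consists of the elements of all samples whose deadline, as of time $s$, is at least $s+8b$.

### 2.2 Operations

#### 2.2.1 External Operations

**QUANTILE$(a,r)$.** Estimate the rank of each stored element of the window, using Proposition 2(a) and the counters of Section 2.4. Return the one whose estimate is closest to $r$.

**INSERT$(y_t)$.** See Figure 1.

```
1. Make y_t a pivot.
2. Update the bursts and draw the tickets of y_t.
3. SEAL every block (s, s+b] with s + 2b = t.
4. Delete every pivot that is not among the last 2k elements,
   not a live sample, and not in P_B for a current block B.
5. Fix the fences of the blocks with s = t.
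```
**Figure 1: Processing one element.**

#### 2.2.2 Internal Operations

**SEAL$(B)$.** If $b=k$, let $P_B$ be all elements of $B$.

Otherwise the *candidates* are the pivots that arrived by time $s+b$, together with $+\infty$. List them as $z_1<z_2<\cdots$ and put $z_0=-\infty$. The *load* of a run $z_{h+1},\dots,z_i$ of consecutive candidates is the number of elements $y$ of $B^+$ with $z_h<y^+\le z_i$. Partition the candidates into runs so that:

- **(S1)** every fence element ends a run;
- **(S2)** every run with two or more candidates has load at most $16b/k=\delta b/2$;
- **(S3)** any two adjacent runs have total load greater than $4b/k$, unless the first ends in a fence element.

Let $P_B$ consist of the last candidate of each run.

Such a partition can be found from loads known only to within $2b/k$. Going from left to right, extend each run until it reaches a fence element, or until one more candidate would raise its estimated load above $8b/k$.

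### 2.3 Analysis

The first two lemmas hold for every outcome of the coins.

**Lemma 1.** *Let $B=(s,s+b]$ be current, let $G$ be a gap of $P_B$, and let $s\le\sigma<s+b$. There is a time $\tau\in(\sigma,s+2b]$ such that at most $\delta(\tau-\sigma)$ elements of $(\sigma,\tau]$ meet $G$.*

*Proof.* By (F1) it suffices to consider the moment of sealing. If $b=k$, take $\tau=\sigma+1$. For larger $b$ we use induction.

The candidates include the pivots of both children. Hence every gap $G'$ of the candidates lies in a gap of each child, and the statement holds for $G'$ with $\tau\le s+3b/2$. This settles the case in which $G$ comes from a run with one candidate. Applying the statement repeatedly, each time starting from the previous $\tau$, also shows that

$$\text{at most }\delta(s+3b/2-\sigma)\text{ elements of }(\sigma,s+b]\text{ meet }G'.\tag{1}$$

Now let $G=(z_h,z_i)$ come from a longer run, and let $y\in B^+$ meet $G$. If $y^+\le z_i$, then $y$ is counted in the load of the run. Otherwise $y^-<z_i<y^+$. In that case $y$ arrived by time $s+b$, by (F2), and it meets $G'=(z_{i-1},z_i)$. By (1) and (S2), the number of elements of $(\sigma,s+2b]$ that meet $G$ is at most
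$$\delta(s+3b/2-\sigma)+\delta b/2=\delta(s+2b-\sigma).\qquad\square$$

**Lemma 2.** *Every gap of the summary is met by at most $\delta a$ of the last $a$ elements, for all $a\le t$.*

*Proof.* Start at $\sigma=t-a$. If $y_{\sigma+1}$ is among the last $2k$ elements, it meets no gap, and we advance by one. Otherwise it lies in a current block, and we advance to the time $\tau\le t$ given by Lemma 1. Add the bounds over all these advances. $\square$

Now fix the input and the time $t$. Let $S$ be the number of pivots and $X$ the number of live samples.

**Lemma 3.** $\mathbb E S\le2\,\mathbb E X+5k$.

*Proof.* Let $B$ be a current block with $b\ge2k$. Let $G$ be a gap of $F_B$ that contains $m_G$ elements of $B^+$. By (F2), the runs that subdivide $G$ have total load $m_G$. By (S3), $P_B$ has no pivot inside $G$ unless $m_G>4b/k$, and it has at most $km_G/(2b)$ in any case.

Suppose that $B$ is a sampling block and $m_G>4b/k$. The bursts of $G$ other than the last occupy disjoint time intervals $[\lambda,\lambda+km)$ inside $B^+$. Together they therefore have at most $2b/k$ elements. So the last burst has $m\ge m_G/2>2b/k$ elements, and its reach is $2b$.

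The samples of this burst have deadlines beyond $s+4b$, so they are live. Given $F_B$, their expected number is $km/b\ge km_G/(2b)$. Thus current sampling blocks hold at most $\mathbb E X$ non-fence pivots in expectation.

Fence elements of current blocks are live samples. What remains is the last $2k$ elements, at most two blocks of size $k$, and at most one larger block with $s=0$, which has at most $k$ pivots. $\square$

To bound $X$, put $\eta=1/(16k)$ and $H=H_t(\eta)$. Proposition 1(a) gives at most $H$ *separators* and at most $H+1$ open *cells*, none of which is $\eta$-heavy. Call a ticket $(y,B)$ *fresh* if $y$ is a separator or the cell of $y$ contains no element of $F_B$. Let $X'$ be the number of fresh live samples.

**Lemma 4.** $\mathbb E X\le2\,\mathbb E X'$.

*Proof.* Condition on $F_B$. This determines the bursts of $B$, and it is independent of the tickets of $B$. All tickets of one burst are then equally likely to be live samples at time $t$.

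If this probability is positive for a burst of $m$ elements, then $t-\lambda\le3km$. So the burst lies among the last $4km$ elements. Its non-fresh tickets lie in the cells containing the endpoints of its gap. There are at most two such cells, and they contain fewer than $2\eta\cdot4km=m/2$ of the last $4km$ elements. $\square$

The *margin* of a sample $\xi$ with arrival time $t_\xi$ and present deadline $f$ is
$$\mu(\xi)=\min(t-t_\xi,\ f-t).$$
It is nonnegative exactly when $\xi$ is live.

**Lemma 5.** *If a block $B$ of size $b$ has a live sample, then $F_B$ contains the element of every sample with margin at least $16b$.*

*Proof.* Since $B$ has a live sample, $s<t<s+8b$. Let $\mu(\xi)\ge16b$, so that $t_\xi<s-8b$.

If the burst of $\xi$ has not grown since time $s$, its deadline at that time was already at least $t+16b$. If it has grown, its reach at time $s$ exceeded $s-\lambda$. Its deadline was then at least $\lambda+2(s-\lambda)\ge s+(s-t_\xi)>s+8b$. $\square$

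The next lemma removes the logarithm. One sample of large margin stops fresh sampling in its cell at all smaller scales. The random factors $U$ prevent the input from making the samples of many scales expire together.

**Lemma 6.** *In each cell $I$, the expected number of fresh live samples is at most $37$.*

*Proof.* Let $\mu^*$ be the largest margin of a live sample in $I$, or $-1$ if there is none. Call a ticket $\xi=(y,B)$ with $y\in I$ *surplus* if it is a live sample, some other sample in $I$ has margin $\mu^*$, and $\mu^*<16b$. By Lemma 5, all fresh live samples in $I$ but one are surplus.

Let $\mu^*_\xi$ be the value of $\mu^*$ in a second execution with the same coins, except that $\xi$ is not selected. We claim that $\mu^*_\xi=\mu^*$ whenever $\xi$ is surplus.

Let $f$ be the deadline of $\xi$ at time $t$. Say that a block $(s',s'+b']$ is *behind* $\xi$ if $t_\xi\le s'$ and $s'+8b'\le f$. Consider blocks that start by time $t$. In either execution, if $\xi$ or a sample of a block behind $\xi$ qualifies for a fence, then the owner of that fence is itself behind $\xi$. By induction on starting times, all blocks not behind $\xi$ have the same fences and bursts in both executions.

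A sample of a block behind $\xi$ arrives after $\xi$ and has a deadline before $f$, so its margin is less than $\mu(\xi)$. Hence the samples other than $\xi$ with margin at least $\mu(\xi)$ are the same in both executions, with the same margins. This proves the claim.

Both $\mu^*_\xi$ and the burst of $\xi$ are independent of the coins of $\xi$. Put $d=t-t_\xi$. Only tickets with $d<8b$ can be live. Fix the burst and a number $\mu\ge0$.

If $d>\mu$, then $0\le\mu(\xi)\le\mu$ requires $\lambda+U\ell\in[t,t+\mu]$. This is possible only if $3\ell\ge d$, and its probability over $U$ is at most $(\mu+1)/\ell$. So for every $d$ the probability is at most $\min(1,3(\mu+1)/d)$. Define
$$\phi_\xi(\mu)=\frac kb\sqrt{\frac{3(\mu+1)}{d}}\quad\text{for }0\le\mu<16b,$$
and $\phi_\xi(\mu)=0$ otherwise. Then
$$\Pr[\xi\text{ is surplus}]\le\mathbb E\,\phi_\xi(\mu^*_\xi)\le2\,\mathbb E\,\phi_\xi(\mu^*).$$
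The last step holds because $\xi$ is unselected with probability at least $1/2$, independently of $\mu^*_\xi$, and in that case the two executions coincide.

It remains to bound $\sum_\xi\phi_\xi(\mu)$ for fixed $\mu\ge0$. Since $I$ is not heavy, its $i$-th most recent element has $d\ge16ki$. Each element has at most two tickets of each size. So the tickets of size $b$ contribute at most
$$\frac{2k}b\sum_{1\le i<b/(2k)}\sqrt{\frac{3(\mu+1)}{16ki}}\le\sqrt{\frac{3(\mu+1)}{2b}}.$$
Only sizes with $\mu+1\le17b$ contribute. The total is therefore at most $\sqrt{51/2}\,/(1-2^{-1/2})<18$, and the expected number of surplus tickets is at most $36$. $\square$

### 2.4 Storing the Counters

A *word* holds one element or $O(\log(2t/\epsilon))$ bits. Brackets are never stored.

**Lemma 7.** *The algorithm can be implemented in an expected $O(\mathbb E S+\mathbb E X+k\log^3k)$ words so that, for every pivot $z$ and every $a\le t$, the count $c_t(z)-c_{t-a}(z)$ is available to within $6a/k$. If only $a=t$ is needed, $O(\mathbb E S+\mathbb E X)$ words suffice.*

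*Proof.* We store the arrival time of each stored element, and $c_t(z)$ for each pivot. A live sample records its block, $U$, $\lambda$ and $m$. The $O(\log t)$ sets $P_B$ and $F_B$ in use are bit vectors over the pivots. All this takes $O(S+X)$ words.

*Loads.* For fixed $s$, the count $c_s(z)$ does not change while $z$ is a pivot. A new pivot has the same $c_s$ as its predecessor for all $s<t$.

Let $h$ be the power of two in $[\log_2k,2\log_2k)$. For every dyadic interval $(s,s+b]$ with $b\ge1$ and $s<t\le s+2b$, put $u=\max(1,b/(kh))$ and keep the table
$$D(z)=\lfloor c_t(z)/u\rfloor-\lfloor c_s(z)/u\rfloor.$$
A new pivot copies the entry of its predecessor. An entry is incremented whenever $c_t(z)$ reaches a multiple of $u$.

The number $uD(z)$ differs from $c_t(z)-c_s(z)$ by less than $u$, which is accurate enough for SEAL. Successive differences of $D$ are at least $-1$, and they sum to at most $\min(t,2kh)+1$. In unary they take $O(S+\min(t,kh))$ bits. The $O(\log t)$ tables thus take that many words, and they can be updated one at a time. For whole-stream queries we use $h=1$, note that $S\ge\min(t,k)$, and omit the markers below.

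*Windows.* When a dyadic interval ends, place *markers* of weight $w=u$ on the pivots, so that $\max_{z'\le z}D(z')$ of them lie on pivots up to $z$. The markers of a deleted pivot move to its successor. Whenever $t-s$ reaches $2khw$, keep every second marker and double $w$. Drop the markers once $t-s>2kb$.

The marker weight up to $z$ differs from $c_{s+b}(z)-c_s(z)$ by less than $w$, and it is exact if $w=1$. So the error is at most $(t-s)/(kh)$.

Windows with $a\le2k$ are stored in full. For a longer window, let $b_0$ be the power of two in $[a/(2k),a/k)$. After trimming fewer than $2b_0$ elements, the window is a union of at most $4h$ dyadic intervals of length at least $b_0$. All of them still have their markers, so the total error is at most $6a/k$.

Intervals of one length, with $t-s$ in one range $[A,2A)$, have $O(kh)$ markers in all. For each range only $O(\log k)$ lengths occur. This gives $O(k\log^2k\log t)$ markers of $O(\log(S+k))$ bits each. They occupy $O(k\log^2k\log(S+k))=O(S+k\log^3k)$ words.

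*Bursts.* Call a sampling block *open* if $s<t\le s+2b$. Call one of its bursts *open* if $t<\lambda+km$. We must record $(\lambda,m)$ for each open burst. For blocks of size $2k$ we do so directly.

For a larger open block $B$, let $B'$ be the earliest open block of half the size that starts at some $s'\ge s$. Then $F_B\subseteq F_{B'}$, and either $s'=s$ or $t-s'>b/2$.

In a gap common to both fences, an element after $s'$ that begins a burst of $B$ also begins one of $B'$. To see this, note that an arrival at time $i$ changes $g=\lambda+km$ to $\max(g,i)+k$. So the value of $g$ for $B$ is always at least that for $B'$.

Thus two bits per gap suffice to say that there is no open burst, or that it is the same as in $B'$. We store $(\lambda,m)$ explicitly in the two remaining cases.

1. The burst began by time $s'$. Then $km>t-s'>b/2$, so the burst has more than $1/2$ live samples in expectation. The expected number of such bursts is at most $2\,\mathbb E X$.
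2. The gap contains a pivot $z\in F_{B'}\setminus F_B$. The open blocks that do not contain time $t$ form a chain under $B\mapsto B'$, so $z$ plays this role for at most one of them. If $z\in F_{B'}$, then $z$ is in the fence of every open block that contains $t$ and is smaller than $B'$. So $z$ plays this role for at most two blocks that contain $t$. There are at most $3S$ such gaps. $\square$

**Theorem 1.** *The algorithm is comparison-based and zero-error. At every time it answers every query, with precision $\epsilon$, by an element of the queried window. For every fixed input and every $t$, the expected number of stored elements is*
$$O\big(H_t(1/(16k))\big)=O\big(\mathrm{OPT}_t(\epsilon/2^{15})\big).$$
*The same bound plus $O(\frac1\epsilon\log^3\frac2\epsilon)$ holds for the expected number of words. The additive term is not needed for whole-stream queries.*

*Proof.* By Proposition 2 and Lemmas 2 and 7, rank estimates err by at most $38a/k$, and some stored window element has rank within $64a/k$ of $r$. The answer therefore errs by at most $(64+2\cdot38)a/k\le\epsilon a$.

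Each separator has at most $\sum_{b\ge2k}2k/b=2$ samples in expectation. Lemmas 4 and 6 give
$$\mathbb E X\le2\big(37(H+1)+2H\big)\le152H.$$
Lemma 3, together with $S\le t$ and $H\ge\min(t,16k)$, gives $\mathbb E S=O(H)$. There are at most $S+1$ witnesses. Proposition 1(b) and Lemma 7 complete the proof. $\square$

## 3. RANDOM AND HARD INPUTS

### 3.1 Random Input

**Proposition 3.** *Let $\pi$ be a continuous probability distribution. Suppose that, given the past, each element falls in any set $A$ with probability at most $\kappa\,\pi(A)$. Then $\mathbb E H_t(\eta)=O(\kappa/\eta)$ for all $t$ and all $0<\eta\le1$.*

*Proof.* Cut the line into $\lceil16\kappa/\eta\rceil$ pieces of equal measure under $\pi$. At most that many disjoint intervals contain a cut point. It remains to count those inside a single piece.

Let $Y$ be the number of the last $\min(2^j,t)$ elements that lie in the piece. It is stochastically dominated by a binomial variable with mean $\nu=\eta2^j/16$. An interval that is heavy for a window length in $(2^{j-1},2^j]$ contains at least $\max(1,8\nu)$ of these elements.

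The number of disjoint such intervals is therefore at most $Y$, and also at most $\max(Y-\nu,0)^2/(7\nu)^2$. Its expectation is at most $\min(\nu,1/(49\nu))$. The sum over $j\ge0$ is $O(1)$. $\square$

**Corollary 1.** *On uniformly random order, the algorithm stores $O(1/\epsilon)$ elements in expectation at every time. Suppose instead that each element is drawn from one of $\kappa$ fixed continuous distributions, chosen as any function of the earlier elements. Then it stores $O(\kappa/\epsilon)$ elements in expectation at every time.*

*Proof.* Independent uniform values arrive in uniformly random order. For the second claim, let $\pi$ be the average of the $\kappa$ distributions. $\square$

### 3.2 Hard Input for Randomized Algorithms

Both lower bounds count only stored elements and allow unlimited other memory.

Fix a comparison-based algorithm, its coins and an input. Two elements are *held together* if they are available for comparison at the same moment. Changing the input values has no effect on the algorithm as long as every pair held together keeps its order.

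Let $x$ be a point that is not an input value. An element $y$ is *lost at $x$* if, at the end of some time step at or after its arrival, no stored element lies in the closed interval between $y$ and $x$.

**Lemma 8.** *(a) Suppose that $y$ is lost at $x$ by time $\tau$, and that $w$ lies between them and is held together with $y$. Then $w$ is lost at $x$ by time $\tau$.*

*(b) If the algorithm answers whole-stream queries at time $N$ with precision $\epsilon$ on all inputs, then at most $2\epsilon N$ elements are lost at $x$ by that time.*

*Proof.* (a) When $y$ becomes lost it has been discarded, so $w$ has already arrived. The interval between $w$ and $x$ then contains no stored element either.

(b) Move the $m$ lost elements, in order, into a small neighborhood of $x$ that contains no other element. By (a), the algorithm behaves as before. These elements now have consecutive ranks and none is stored. A query for the middle one has error at least $m/2$. $\square$

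**Theorem 2.** *Let $\epsilon\le1/200$, let $K$ be an integer with $1\le K\le\log_2(\epsilon N)$, and let $2^K$ divide $N$. There is a distribution on inputs of length $N$ with the following properties.*

*(a) $\mathbb E H_t(\eta)=O(K/\eta)$ for all $t\le N$ and $0<\eta\le1$.*

*(b) Every zero-error comparison-based algorithm that answers whole-stream queries at time $N$ with precision $\epsilon$ stores at least $K/(100\epsilon)$ elements in expectation at a uniformly random time.*

*Proof.* Arrange the stream as a complete binary tree of height $K$. Write $|v|$ for the number of elements under node $v$. Each node receives an open interval $I_v$ that contains no earlier element, and it places its elements there. It then names a *target* $T_v$, an open subinterval that contains no element so far.

A leaf draws $N/2^K$ independent uniform values. Its target is the part of its interval above all of them.

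An internal node $v$ runs its first child $A$ in $I_v$ and its second child in $T_A$. It then picks a uniformly random element $y$ of $A$. With probability $1/K$ it *jumps*, and $T_v$ is the interval from $y$ to the next larger element, or to the end of $I_v$. Otherwise $T_v$ is the target of the second child.

(a) A window no longer than a leaf touches at most two leaves. An interval that is $\eta$-heavy for such a window is $\eta/2$-heavy for one of those leaves, regarded as a stream of its own. By Proposition 3, the expected number of disjoint such intervals is $O(1/\eta)$. Longer windows contribute at most $2K/\eta$, as in Proposition 1(c).

(b) For an internal node $v$, let $\sigma_v$ be the number of elements of $A$ that are stored when $v$ ends. Let $L_v$ be the set of elements $w\le y$ of $A$ such that $[w,y]$ contains no stored element at that time.

The second child lies inside $T_A$. Hence the stored elements split the discarded elements of $A$ into at most $\sigma_v+2$ groups. Put $n=|v|/2$. Averaging over $y$ and applying the Cauchy–Schwarz inequality to the group sizes gives
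$$\mathbb E_y|L_v|\ge\frac{(n-\sigma_v)^2}{2n(\sigma_v+2)}\ge\frac{|v|}{4(\sigma_v+2)}-1.$$

Take $x$ in the target of the root. Suppose that $v$ jumps and none of its proper ancestors does. Then $x\in T_v$, so all of $L_v$ is lost at $x$. This event is independent of $L_v$, and its probability is at least $\frac1K(1-\frac1K)^{K-1}\ge\frac1{eK}$. The nodes for which it occurs have disjoint sets of elements.

The sizes of the internal nodes sum to $KN$. Put $\bar\sigma=\frac1{KN}\sum_v|v|\,\mathbb E\sigma_v$. Lemma 8 and Jensen's inequality give
$$2\epsilon N\ge\frac1{eK}\sum_v\mathbb E|L_v|\ge\frac N{4e(\bar\sigma+2)}-2^K.$$
Since $2^K\le\epsilon N$, we obtain $\bar\sigma\ge1/(12e\epsilon)-2\ge1/(50\epsilon)$.

The elements counted by $\sigma_v$ are stored throughout the second half of $v$. Nodes whose second halves share a time have disjoint first halves. So the expected space, averaged over time, is at least $\frac1N\sum_v\frac{|v|}2\mathbb E\sigma_v=K\bar\sigma/2$. $\square$

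### 3.3 Hard Input for Deterministic Algorithms

We now force a deterministic algorithm to store many elements, and then rearrange its discarded elements so that the input becomes easy in hindsight.

Fix $0<\eta\le1$ and an integer $M\ge1$. Put $n=\lfloor9/\eta\rfloor+1$ and $Q=3n^2$. The adversary stops as soon as more than $M$ elements are stored.

The input consists of *rounds* of $n$ elements, one of each *type* $1,\dots,n$. An open interval is *empty* if it contains no element so far.

A *$j$-phase* receives an empty interval and lasts a fixed number of rounds. It places the elements of types $1,\dots,j$ from those rounds in that interval, and no other element enters the interval meanwhile. It ends by naming an empty subinterval as its *target*. A $0$-phase lasts one round and names its whole interval.

For $j\ge1$, a $j$-phase is a sequence of *steps*. It maintains an empty *working interval*, whose final value is its target. A step runs a $(j-1)$-phase in the left half of the working interval and puts the type-$j$ elements in the right half. The target of this subphase, also called the target of the step, becomes the working interval.

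Between steps, the adversary may shrink the working interval. It may also *retreat*: it abandons some number of the latest steps and moves to an empty interval inside the targets of all steps not abandoned. Every retreat is followed by a *pause*, which consists of $Q$ times that number of steps with no retreat.

A step is *good* if it is not abandoned and its type-$j$ elements are lost at every point of the working interval.

**Lemma 9.** *There is a $j$-phase of fixed length that, unless it is stopped, ends with all but a $1/n^2$ fraction of its steps good.*

*Proof.* An *$(L,\alpha)$-routine* is a strategy of exactly $L$ steps that stays within the interval it is given, completes its pauses, and ends with at least $\alpha L$ good steps. Because of the pauses, it abandons at most $L/Q$ steps. A single step is a $(1,0)$-routine. Put
$$W=Q(Q+1)+2,\qquad R=W^{M+1}+QW^M.$$
From an $(L,\alpha)$-routine with $\alpha\le1-3/Q$ we build an $(RL,\alpha+\frac1{QR})$-routine. Finitely many repetitions then prove the lemma, since $3/Q=1/n^2$.

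Run $W^{M+1}$ copies of the routine, each in the left half of the working interval left by its predecessor. If some copy ends with at least $(\alpha+1/Q)L$ good steps, run $QW^M$ more copies, and we are done.

Otherwise every copy has at least $L/Q$ steps that are neither good nor abandoned. Number the copies backward from the latest. At most $M$ elements are stored, so for some $A\in\{1,W,\dots,W^M\}$ the copies numbered $A+1,\dots,WA$ have no stored element.

Abandon the last $A$ copies, and retreat to the right half of the working interval left by copy $A+1$. The abandoned copies lie to the left of this half. In copies $A+1,\dots,WA$, the type-$j$ elements of unabandoned steps lie to its right, and only elements of those same copies lie in between. So all these steps are now good, which is a gain of at least $(W-1)AL/Q$.

Pause for $QAL$ steps, and then run $Q(W^M-A)$ more copies. The total length is $RL$. The number of good steps is at least
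$$\alpha L\big(R-(Q+1)A\big)+(W-1)AL/Q\ \ge\ \alpha RL+L/Q.\qquad\square$$

**Theorem 3.** *Let $0<\eta\le1$. Consider any deterministic comparison-based algorithm that answers whole-stream queries with precision $1/4$ at all times. For every $M$ there are an input and a time $t$ at which it stores more than $M$ elements, although*
$$\mathrm{OPT}_t(\eta)\le H_t(\eta)\le2^{O(1/\eta)}.$$

*Proof.* Run an $n$-phase, using Lemma 9 at every level.

In a completed $j$-phase, the elements not lost at its target number at most $j/n$ per round on average. This follows by induction: good steps contribute at most $(j-1)/n$, and the remaining steps contribute at most $j/n^2\le1/n$. A completed $n$-phase would thus lose at least nine tenths of the input, contrary to Lemma 8(b). So the adversary stops at some time $t$.

*Rearranging the input.* Let $\mathcal F$ contain the $n$-phase and, recursively, the subphases of the last two steps begun by each of its members. Then $|\mathcal F|<2^{n+1}$. Call the other steps of a $j$-phase $\Phi\in\mathcal F$ *old*. We say that $\Phi$ *owns* its type-$j$ elements and all elements of its old steps. Every element has exactly one owner. Let $T$ be the number of rounds in a step of $\Phi$.

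Divide the old steps of $\Phi$ into three classes:

1. those never abandoned;
2. those first abandoned by its latest retreat;
3. those abandoned by earlier retreats.

In each of the first two classes, the targets have an open interval in common. Choose a point $x$ in it, distinct from all elements and all other chosen points. Next to $x$, choose $n$ small consecutive intervals that contain nothing else.

For each step of the class, take the elements of its subphase that were lost at $x$ by the end of that step. Move them, in order, into these $n$ intervals, at most $T$ into each.

The algorithm does not notice this change. The affected steps are disjoint in time, and a moved element is held only during its own step. So two moved elements that are held together come from one step and keep their order. Now let $w$ be held together with a moved element $y$ and lie between $y$ and $x$. Then $w$ belongs to the same subphase, and by Lemma 8(a) it is moved too. Hence the algorithm still stores more than $M$ elements at time $t$.

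*Bounding $H_t$.* Cut the line at the ends of all the small intervals, of the intervals given to the phases in $\mathcal F$, and of the intervals given to the steps that run those phases. This makes $O(n2^n)$ cuts.

Unmoved elements with different owners are separated by a cut. To see this, let $\Phi$ be the smallest member of $\mathcal F$ that contains both. One of them, say $w$, belongs to a subphase $\Psi\in\mathcal F$ of $\Phi$, and the other, $y$, does not. If $y$ lies outside the interval of $\Psi$, we are done. Otherwise $y$ arrived after $\Psi$ ended. It then belongs to the last step of $\Phi$, whose interval excludes $w$.

So each piece of the line has at most one owner $\Phi$. We count the elements of a piece from the last $\rho$ rounds. If these rounds touch $m\ge1$ old steps of $\Phi$, they also contain its complete second-to-last step, so $mT\le\rho$. A small interval therefore has at most $\rho$ of these elements. Any other piece has:

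- at most $\rho$ elements of type $j$;
- at most $mT\le\rho$ unmoved elements from subphases of the first two classes;
- at most $n\rho/Q\le\rho$ elements from the third class, because the pauses after the relevant retreats are complete, disjoint, and contained in these rounds.

For $a>n$, the last $a$ elements touch at most $3a/n$ rounds. So each piece contains at most $9a/n<\eta a$ of them. Every heavy interval must therefore contain a cut point or one of the last $n$ elements, and $H_t(\eta)=O(n2^n)$. $\square$

## 4. CONCLUDING REMARKS

Up to constant factors in space and precision, the expected number of elements needed to serve all windows of a given sequence is its number of disjoint heavy intervals. A zero-error randomized algorithm attains this bound and no deterministic comparison-based algorithm does, although randomness gives no asymptotic saving in the worst case.

Several questions remain. Our benchmark has precision $\epsilon/C$, and we do not know whether $C$ can be brought close to one. Our bound holds in expectation at each time, and it does not control the peak size over the whole stream. We have not optimized the update time. Finally, Corollary 1 establishes the behavior observed in [7] for the present algorithm. It does not analyze the implementation used in those experiments.
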